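\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\hat{\ell}}

\title{\LARGE \bf Viscous Lyapunov Risk: Globally Convergent Training of Neural Controllers and Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Lyapunov control trains a feedback law and a Lyapunov function together by gradient descent on a nonconvex risk. We ask whether this training finds a stabilizing controller. For the risk used with Lyapunov-Net it need not: on a controllable linear plant with two states, exact gradient flow from an open set of initial weights drives the risk to zero while the loop stays unstable. We then give a risk for which training provably succeeds. Its main new term is the second derivative of the Lyapunov function along the input directions. For every asymptotically controllable control-affine plant, plain gradient descent on a deep network with one sufficiently wide skip layer stops after finitely many steps. The trained inequalities then hold, up to a prescribed tolerance, at every state of the domain. They yield a bounded sampled-data feedback that steers all initial states of a given compact set into a given ball. No stabilizing initial controller is needed, and the plant need not admit a continuous stabilizing feedback.
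\end{abstract}

\section{INTRODUCTION}

A feedback law is of limited use without a proof that it works, and for nonlinear plants the usual proof is a Lyapunov function. Neural Lyapunov control looks for both at once \cite{chang,dai,dawson}. One represents the controller $u$ and the function $V$ by networks and minimizes the violation of the Lyapunov inequality at sampled states.

The Lyapunov-Net of Gaby, Zhang and Ye \cite{gzy} is a particularly clean form of this idea. Positive definiteness is built into $V$, so for a plant $x'=F(x,u)$ only one term remains:
\begin{equation}\label{eq:old}
\ell=\frac1{|\Omega|}\int_\Omega\big(DV(x)\cdot F(x,u(x))+\gamma(x)\big)_+^2\,dx .
\end{equation}
Here $\gamma$ is a positive definite margin. For a fixed vector field, the theory in \cite{gzy} concerns the existence of networks with zero empirical risk and the validity of such networks. That training finds one is an experimental observation. When the controller is trained too, the problem is bilinear in $(V,u)$, so it stays nonconvex even for infinitely wide networks.

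This paper studies the training itself. Our contributions are as follows.
\begin{itemize}
\item We introduce the \emph{viscous Lyapunov risk} and prove that gradient descent on it converges globally (Theorem~\ref{thm:main}). Apart from mild regularity, the plant only needs a continuous control Lyapunov function, which may be nonsmooth. Nothing is assumed about the iterates. Training uses finitely many collocation points, and the conclusion holds at all states.
\item We turn the trained networks into a feedback with a deterministic guarantee (Theorem~\ref{thm:loop}). Thus gradient descent achieves semiglobal practical stabilization of every asymptotically controllable control-affine plant.
\item We prove that training on \eqref{eq:old} can fail with infinite data, a linear plant, an architecture that contains a solution, and no spurious stationary point (Theorem~\ref{thm:fail}). We also show that Theorem~\ref{thm:main} is false without the new second-order term.
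\end{itemize}
The convergence theorem is qualitative. Its bounds on width, sample size and training time are very large, and we do not claim that it avoids the curse of dimensionality.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} describes the network and the risk and proves the positive results. Section~\ref{sec:examples} gives the two counterexamples, and Section~\ref{sec:end} concludes.

\section{RELATED WORK}\label{sec:related}

We review what is known about neural Lyapunov functions and about gradient methods in control, and then credit the ideas that enter our proofs.

\paragraph{Learning controllers with Lyapunov functions}
Joint training followed by formal verification is developed in \cite{chang,dai,zhou}; see the survey \cite{dawson}. Approximation theorems appear in \cite{grune,gzy,zhou,liu26}, and generalization bounds in \cite{boffi}. Recent architectures and losses are designed to make training easier \cite{polar,ledesma,pauli}. These works give existence results, or guarantees that apply once training has succeeded. We know of no earlier global convergence theorem for joint gradient training on general nonlinear plants.

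\paragraph{Convergence of gradient methods in control}
Policy gradient solves the linear quadratic regulator from a stabilizing initial gain \cite{fazel}. Discount annealing removes that requirement for linear plants, and near the equilibrium for nonlinear ones \cite{perdomo}. The closest nonlinear results concern stochastic optimal control with nondegenerate noise. Zhou and Lu \cite{zhoulu} prove convergence of a policy gradient flow in function space under regularity assumptions on the controls. Cohen, Hebner, Jiang and Sirignano \cite{cohen} derive the wide-network limit of an actor-critic method and show that its fixed points solve the control problem. We treat deterministic plants, finite networks and finite step sizes, and we prove the required bounds on the iterates.

\paragraph{Ideas used in the proofs}
Hidden convexity in the joint search for a controller and a certificate was found by Rantzer \cite{rantzer} for density functions. Lemmas~\ref{lem:target} and~\ref{lem:direction} adapt the logarithmic transformation of stochastic control \cite{fleming} and the associated mixing of control laws \cite{todorov}. This transformation was used for convex synthesis of stochastic control Lyapunov functions in \cite{leong}. Here it appears only in the analysis. Large exponents in residual losses were advocated in \cite{wang}. Our wide layer uses the lazy scaling of \cite{chizat}, and its link with Sobolev spaces is known \cite{bach,lmx}. The gradient bound in Lemma~\ref{lem:gradient} has the form of Cerami's condition \cite{cerami}. Feedback by inf-convolution is due to Clarke, Ledyaev, Sontag and Subbotin \cite{clss}. The normalized risk in Theorem~\ref{thm:fail} is modeled on the normalized margin of Lyu and Li \cite{lyu}.

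\section{PROPOSED METHOD}\label{sec:method}

We consider a control-affine plant
\begin{equation}\label{eq:plant}
x'=F(x,u):=f(x)+g(x)u,\quad x\in\R^d,\ u\in\R^m,
\end{equation}
where $g$ has columns $g_1,\dots,g_m$. The training domain is $\Omega=[-1,1]^d$. Function norms are taken over $\Omega$, and $\|\cdot\|$ is the Euclidean norm. We write $D$ for derivatives in $x$ and $\nabla$ for gradients in the network parameters.

A \emph{specification} consists of continuous functions $\alpha,\beta,\gamma$ on $2\Omega$ and an input bound $\bar u>0$. Recall that $\zeta$ is a \emph{proximal subgradient} of $V^*$ at $y$ if
\[
V^*(y')\ge V^*(y)+\zeta\cdot(y'-y)-C\|y'-y\|^2
\]
for some $C$ and all $y'$ near $y$.

\begin{definition}[Control Lyapunov function]\label{def:clf}
A continuous $V^*:2\Omega\to\R$ is a \emph{control Lyapunov function} for the specification if $\alpha\le V^*\le\beta$ and
\begin{equation}\label{eq:clf}
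\min_{\|u\|\le\bar u}\zeta\cdot F(y,u)\le-\gamma(y)
\end{equation}
for every interior point $y$ and every proximal subgradient $\zeta$ of $V^*$ at $y$.
\end{definition}

This notion covers all globally asymptotically controllable plants. Every such plant has a continuous, proper, positive definite $V^*$ on $\R^d$ and a continuous positive definite $\gamma$ such that, on each bounded set, \eqref{eq:clf} holds for some $\bar u$ \cite{sontag83}, \cite[Theorem D]{sontag99}. The training procedure uses the specification, which may be conservative. It does not use $V^*$.

\subsection{The network and its properties}

Let $\Psi_\vartheta:\R^d\to\R^{1+m}$ be a fixed network of any depth, with parameter vector $\vartheta$. For example, its first output may be the smooth Lyapunov-Net $\|\psi(x)-\psi(0)\|^2+\bar\alpha\|x\|^2$ of \cite{gzy}, and the other outputs a controller network. The choice $\Psi=0$ is also allowed. We add a skip layer of width $n$,
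\[
\phi_{a,w}=\frac1{\sqrt n}\sum_{j=1}^n a_j\sigma_{w_j},\qquad
\sigma_w(x)=\big(w\cdot(x,1)\big)_+^4,
\]
with $a_j\in\R^{1+m}$ and $w_j\in\R^{d+1}$. The full model is
\begin{equation}\label{eq:net}
\Phi_\theta=(V_\theta,u_\theta):=\Psi_\vartheta+\phi_{a,w},\qquad\theta=(\vartheta,a,w).
\end{equation}
All parameters are trained.

An initialization $\theta^0$ has \emph{size} $R_0$ if $\|\vartheta^0\|\le R_0$, $\|a^0\|\le R_0$, and each $w_j^0$ lies on the unit sphere $S^d$. By Lemma~\ref{lem:wide} below, any given smooth pair $(V,u)$ is approximated by initializations whose size does not depend on $n$. So the initial controller may be destabilizing, and the initial $V$ may have many false minima.

Let $\varsigma$ be the uniform probability measure on $S^d$. We write $\mathcal W(w)$ for the quadratic Wasserstein distance between $\varsigma$ and the empirical measure of $w_1,\dots,w_n$.

\subsection{Training with the viscous risk}

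Let $L_{g_j}V=DV\cdot g_j$ and $\Delta_gV=\sum_jL_{g_j}L_{g_j}V$. For a viscosity $\nu>0$, a pair $(V,u)$ has four \emph{residuals}, which are functions of $x$:
\begin{equation}\label{eq:res}
\begin{aligned}
r_1&=DV\cdot F(x,u)+\nu\Delta_gV+\gamma,\\
r_2&=\alpha-V,\quad r_3=V-\beta,\quad r_4=\|u\|^2-\bar u^2 .
\end{aligned}
\end{equation}
Choose a tolerance $\eps>0$, points $x_1,\dots,x_N\in\Omega$, and an exponent $p\ge\max\{3,\log_2N\}$. With the residuals of $\Phi_\theta$, set $\rho_{il}=(r_l(x_i)-\eps)_+$. The \emph{viscous Lyapunov risk} is
\begin{equation}\label{eq:risk}
\risk(\theta)=\Big(\frac1N\sum_{i=1}^N\sum_{l=1}^4\rho_{il}^{\,p}\Big)^{1/p}.
\end{equation}
Training is plain gradient descent,
\begin{equation}\label{eq:gd}
\theta^{t+1}=\theta^t-h\nabla\risk(\theta^t),
\end{equation}
stopped at the first iterate with $\risk\le\eps$.

The risk differs from \eqref{eq:old} in three ways.

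First, it contains $\nu\Delta_gV$. This is the term that white noise on the inputs would contribute, although no noise is applied to the plant. It tightens the inequality in valleys of $V$, which attract the state under high gain. It relaxes the inequality on ridges, which the controller can leave.

Second, the bounds on $V$ and $u$ are penalized. The penalties have no weights to tune.

Third, the exponent grows like $\log N$. This stops the networks from lowering the risk by squeezing violations into thin sets.

We measure the discretization by the \emph{resolution}
\[
\omega=\max\Big\{n^{-1/2},\ \mathcal W(w^0),\ \max_{x\in\Omega}\min_i\|x-x_i\|\Big\}.
\]
If the $w^0_j$ and the $x_i$ are independent and uniform, then $\omega\to0$ almost surely as $n,N\to\infty$.

\subsection{Convergence and certification theory}

Set $s=(d+9)/2$, and let $H^s$ be the Sobolev space on $\Omega$. It embeds in $C^2$.

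\smallskip\noindent
\textbf{Assumption 1.} $f$ is locally Lipschitz and $g$ is $C^1$.

\smallskip\noindent
\textbf{Assumption 2.} A control Lyapunov function exists for the specification.

\smallskip\noindent
\textbf{Assumption 3.} The map $(\vartheta,x)\mapsto\Psi_\vartheta(x)$ is $C^\infty$, and $\|\Psi_\vartheta\|_{H^s}\le C(1+\|\vartheta\|)$ for all $\vartheta$.

\smallskip
Assumption 3 holds by compactness for any architecture with smooth activations whose weights are confined to $[-1,1]$, for instance by writing each weight as the $\tanh$ of a free parameter. Bounded weights are also used in \cite{gzy}.

We first show that the viscous inequalities have smooth solutions. Without viscosity, topology can prevent this \cite{brockett}.

\begin{lemma}\label{lem:target}
Under Assumptions 1 and 2, for every $\eps'>0$ there is $\nu_0>0$ with the following property. For each $\nu\in(0,\nu_0]$, some $C^\infty$ pair $\Phi^\circ=(V^\circ,u^\circ)$ has $r_1,r_2,r_3\le\eps'$ and $r_4\le0$ on $\Omega$.
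\end{lemma}

\begin{proof}
For $y\in2\Omega$ let $P_y(x)=V^*(y)+\|x-y\|^2/(2\mu)$, and let $W=\min_yP_y$. If $x\in\Omega$ and $y$ is a minimizer, then
\[
\|x-y\|^2/(2\mu)\le V^*(x)-V^*(y).
\]
As $\mu\to0$, this gives $\|x-y\|\to0$ uniformly. Uniform continuity of $V^*$ then gives $\|x-y\|^2/\mu\to0$ and $W\to V^*$, uniformly on $\Omega$. For small $\mu$ the point $y$ is interior, and $\zeta=DP_y(x)=(x-y)/\mu$ is a proximal subgradient of $V^*$ at $y$. Put
\[
H(x,\zeta)=\zeta\cdot f(x)-\bar u\|g(x)^\top\zeta\|+\gamma(x).
\]
Then $H(y,\zeta)\le0$ by \eqref{eq:clf}, so
\[
H(x,\zeta)\le C\|x-y\|^2/\mu+|\gamma(x)-\gamma(y)|.
\]
Fix $\mu$ so that $|W-V^*|\le\eps'/2$ on $\Omega$ and $H(x,DP_y(x))<\eps'/4$ for all minimizing pairs $(x,y)$. By compactness there is $\eta\in(0,\eps'/4)$ such that the latter inequality holds whenever $P_y(x)\le W(x)+2\eta$.

Choose finitely many of the $P_y$, called $P_1,\dots,P_I$, with $\min_iP_i\le W+\eta$ on $\Omega$. Let $v_i=g^\top DP_i$. Mollifying $-\bar uv_i/(\|v_i\|+\eps'/(8\bar u))$ gives a smooth $u_i$ with $\|u_i\|\le\bar u$ and
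\[
v_i\cdot u_i\le-\bar u\|v_i\|+\eps'/4\quad\text{on }\Omega .
\]
Choose $\nu_0$ with $\nu_0|\Delta_gP_i|\le\eps'/4$ on $\Omega$ for all $i$. For $\nu\le\nu_0$ we obtain
\begin{equation}\label{eq:patch}
r_1(P_i,u_i)\le\tfrac34\eps'\quad\text{wherever }P_i\le\min_jP_j+\eta .
\end{equation}

For $T>0$ define
\[
V^\circ=-T\log\sum_ie^{-P_i/T},\qquad u^\circ=\sum_i\pi_iu_i,
\]
where the weights $\pi_i=e^{(V^\circ-P_i)/T}$ sum to one. With $\bar v=\sum_i\pi_iv_i$, differentiation gives $DV^\circ=\sum_i\pi_iDP_i$ and
\[
\Delta_gV^\circ=\sum_i\pi_i\Big(\Delta_gP_i-\frac1T\|\bar v-v_i\|^2\Big).
\]
Therefore
\begin{align*}
&r_1(V^\circ,u^\circ)-\sum_i\pi_i\,r_1(P_i,u_i)\\
&\quad=\sum_i\pi_i\Big((\bar v-v_i)\cdot u_i-\frac\nu T\|\bar v-v_i\|^2\Big)\le\frac{T\bar u^2}{4\nu}.
\end{align*}
At each $x$, the indices not covered by \eqref{eq:patch} have total weight at most $Ie^{-\eta/T}$. Also $0\le\min_iP_i-V^\circ\le T\log I$. For small $T$ we thus have $r_1\le\eps'$ and $|V^\circ-V^*|\le\eps'$. Finally, $\|u^\circ\|\le\bar u$ by convexity.
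\end{proof}

From now on, $\Phi^\circ$ is the pair given by Lemma~\ref{lem:target} for $\eps'=\eps/3$. Moving straight toward $\Phi^\circ$ need not lower $r_1$, because $r_1$ is bilinear. The next lemma bends this direction so that every violation decreases at once.

\begin{lemma}\label{lem:direction}
Let $B>0$ and $T=4\nu\eps/(3B^2)$. Define
\[
G(z,v)=\big(T(1-e^{-z/T}),\ e^{-z/T}v\big),\quad z\in\R,\ v\in\R^m .
\]
There is $c_0>0$, depending only on $B,\nu,\eps$, with the following property. Let $\Phi=(V,u)$ be a $C^2$ pair with $\|\Phi^\circ-\Phi\|\le B$ on $\Omega$. Let $\dot r_l$ be the derivative of its $l$th residual in the direction $G(\Phi^\circ-\Phi)$. Then $\dot r_l(x)\le-c_0$ whenever $r_l(x)\ge\eps$.
\end{lemma}

\begin{proof}
Write $z=V^\circ-V$, $v=u^\circ-u$ and $E=e^{-z/T}\ge e^{-B/T}$. The direction is $\dot V=T(1-E)$, $\dot u=Ev$. By the chain rule,
\[
D\dot V=E\,Dz,\qquad\Delta_g\dot V=E\Big(\Delta_gz-\frac1T\|g^\top Dz\|^2\Big).
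\]
If $r_1^\circ$ is the first residual of $\Phi^\circ$, then
\[
r_1^\circ-r_1=Dz\cdot F(x,u)+DV\cdot gv+Dz\cdot gv+\nu\Delta_gz .
\]
Hence
\begin{align*}
\dot r_1&=D\dot V\cdot F(x,u)+DV\cdot g\dot u+\nu\Delta_g\dot V\\
&=E\Big(r_1^\circ-r_1-v\cdot g^\top Dz-\frac\nu T\|g^\top Dz\|^2\Big)\\
&\le E\Big(r_1^\circ-r_1+\frac{TB^2}{4\nu}\Big)\le E\Big(\frac{2\eps}3-r_1\Big).
\end{align*}
This is at most $-E\eps/3$ when $r_1\ge\eps$.

If $r_2\ge\eps$, then $z\ge2\eps/3$, so $\dot r_2\le-T(1-e^{-2\eps/(3T)})$. If $r_3\ge\eps$, then $z\le-2\eps/3$, so $\dot r_3=T(1-E)\le z\le-2\eps/3$. If $r_4\ge\eps$, then
\[
\dot r_4=2E\,u\cdot v\le E(\|u^\circ\|^2-\|u\|^2)\le-E\eps .\qedhere
\]
\end{proof}

The constant $c_0$ involves no derivative of $V$ or $u$. To use the direction, we must realize it in the network at a controlled cost.

\begin{lemma}\label{lem:wide}
There is a constant $C$, and for each $\Lambda\ge0$ a constant $C_\Lambda$, such that the following hold for all $n$ and all $w$ with $\max_j\|w_j\|\le1+\Lambda$.

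(a) For every $a$ there is $Z\in H^s$ with $\|Z\|_{H^s}\le C\|a\|$ and $\|Z-\phi_{a,w}\|_{C^2}\le C_\Lambda\mathcal W(w)\|a\|$.

(b) For every $Z\in H^s$ there is $a$ with $\|a\|\le C\|Z\|_{H^s}$ and $\|Z-\phi_{a,w}\|_{C^2}\le C_\Lambda\mathcal W(w)\|Z\|_{H^s}$.
\end{lemma}

\begin{proof}
It suffices to treat one output. For $\xi\in L^2(\varsigma)$ let $S\xi=\int\xi(y)\sigma_y\,d\varsigma(y)$. We recall why $S:L^2(\varsigma)\to H^s$ is bounded and has a bounded right inverse \cite{bach,lmx}.

With $\tilde x=(x,1)$ we have $S\xi(x)=\|\tilde x\|^4(\mathcal K\xi)(\tilde x/\|\tilde x\|)$, where $\mathcal K$ is the operator on $S^d$ with kernel $(y\cdot y')_+^4$. By the Funk--Hecke formula, $\mathcal K$ multiplies spherical harmonics of degree $k$ by
\[
\frac{c_d}{\Gamma(3-k/2)\,\Gamma((k+d+5)/2)},\qquad c_d>0 .
\]
This vanishes for even $k\ge6$, and its modulus is comparable to $k^{-s}$ for odd $k$. So $\mathcal K$ maps $L^2$ boundedly into $H^s(S^d)$, and it is an isomorphism between the odd parts of these spaces. Given $Z\in H^s$, extend it with support in a fixed ball, divide by $\|\tilde x\|^4$, transfer the result to the upper hemisphere, and extend oddly. Applying $\mathcal K^{-1}$ gives the right inverse.

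An optimal coupling for $\mathcal W(w)$ provides functions $\chi_j\ge0$ with $\int\chi_j\,d\varsigma=1$, $\sum_j\chi_j=n$ and
\[
\frac1n\sum_j\int\|y-w_j\|^2\chi_j(y)\,d\varsigma(y)=\mathcal W(w)^2 .
\]
Also $\|\sigma_y-\sigma_{w_j}\|_{C^2}\le C_\Lambda\|y-w_j\|$ for $y\in S^d$.

For (a), take $\xi=n^{-1/2}\sum_ja_j\chi_j$ and $Z=S\xi$. Then $\|\xi\|_{L^2}\le\|a\|$ and
\[
Z-\phi_{a,w}=\frac1{\sqrt n}\sum_ja_j\int(\sigma_y-\sigma_{w_j})\chi_j\,d\varsigma .
\]
For (b), write $Z=S\xi$ with $\|\xi\|_{L^2}\le C\|Z\|_{H^s}$, and take $a_j=n^{-1/2}\int\xi\chi_j\,d\varsigma$. Then $\|a\|\le\|\xi\|_{L^2}$ and
\[
Z-\phi_{a,w}=\frac1n\sum_j\int\xi\,(\sigma_y-\sigma_{w_j})\chi_j\,d\varsigma .
\]
In both cases the Cauchy--Schwarz inequality gives the error bound.
\end{proof}

We also need Moser's composition estimate \cite[Ch.~13]{taylor}. If $G$ is smooth and $G(0)=0$, then for every $B$ there is $C$ such that
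\begin{equation}\label{eq:moser}
\|G(Z)\|_{H^s}\le C\|Z\|_{H^s}\quad\text{whenever }\|Z\|_{L^\infty}\le B .
\end{equation}
The estimate passes from $\R^d$ to $\Omega$ by Stein's extension operator \cite{stein}, which is bounded on both $L^\infty$ and $H^s$. It is essential below that the right side is \emph{linear} in $\|Z\|_{H^s}$.

Now fix $\eps$, $\nu$ and $R_0$, and let $\theta^0$ have size $R_0$. Put $\mathcal B_\Lambda=\{\theta:\|\theta-\theta^0\|\le\Lambda\}$. Constants may depend on $\eps,\nu,R_0$, the plant, the specification and $\Psi$. They never depend on $n$, $N$, $p$, the points $x_i$ or the choice of $\theta^0$. They depend on $\Lambda$ only when this is indicated.

\begin{lemma}\label{lem:regular}
Let Assumptions 1 and 3 hold, and let $\nu\ge0$. There is a constant $\ell_0$ with $\risk(\theta^0)\le\ell_0$, and the following hold on $\mathcal B_\Lambda$.

(a) $\|\Phi_\theta\|_{C^3}\le C_\Lambda$, and $\theta\mapsto\Phi_\theta\in C^2$ is $C_\Lambda$-Lipschitz.

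(b) Where $\risk\ge\eps/2$, the gradient $\nabla\risk$ is bounded by $C_\Lambda$ and is locally $C_\Lambda p$-Lipschitz.

(c) If $\omega$ is small enough in terms of $\Lambda$, all four residuals are at most $2\risk(\theta)+2\eps$ on $\Omega$.
\end{lemma}

\begin{proof}
On $\mathcal B_\Lambda$, the parameter $\vartheta$ and each pair $(a_j,w_j)$ range over fixed bounded sets. The $C^3$ bound follows from $n^{-1/2}\sum_j\|a_j\|\le\|a\|$.

Any $x$-derivative of $a_j\sigma_{w_j}$ of order at most two has a bounded, Lipschitz gradient in $(a_j,w_j)$. Because of the factor $n^{-1/2}$, the same holds for $\phi_{a,w}$ as a function of $(a,w)$, uniformly in $n$. This proves (a). It also shows that each $\nabla r_l(x)$ is bounded by $C_\Lambda$ and is $C_\Lambda$-Lipschitz in $\theta$.

Since $N^{1/p}\le2$ and $4^{1/p}\le2$,
\begin{equation}\label{eq:max}
\tfrac12\max_{i,l}\rho_{il}\le\risk\le2\max_{i,l}\rho_{il}.
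\end{equation}
With (a) for $\Lambda=0$, this gives $\ell_0$. By (a) the residuals are equicontinuous in $x$. For small $\omega$ we thus have $r_l(x)\le r_l(x_i)+\eps$ at the nearest point $x_i$, and (c) follows from \eqref{eq:max}.

Where $\risk>0$ we have
\begin{equation}\label{eq:grad}
\nabla\risk=\sum_{i,l}\kappa_{il}\nabla r_l(x_i),\qquad
\kappa_{il}=\frac1N\Big(\frac{\rho_{il}}{\risk}\Big)^{p-1}.
\end{equation}
The identity $\sum\kappa_{il}\rho_{il}=\risk$ together with \eqref{eq:max} bounds $\sum\kappa_{il}$ from below, and H\"older's inequality bounds it from above:
\begin{equation}\label{eq:weights}
\tfrac12\le\sum_{i,l}\kappa_{il}\le2 .
\end{equation}
As a function of the $4N$ numbers $r_l(x_i)$, the risk is convex. Its second derivative in a direction $y$ is at most
\[
\frac{p-1}{N\risk}\sum_{i,l}\Big(\frac{\rho_{il}}{\risk}\Big)^{p-2}y_{il}^2\le\frac{4p}{\risk}\max_{i,l}y_{il}^2 .
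\]
So $(\kappa_{il})$ has local Lipschitz constant at most $4p/\risk$ from $\ell^\infty$ to $\ell^1$. Now (b) follows from \eqref{eq:grad} and \eqref{eq:weights}.
\end{proof}

\begin{lemma}\label{lem:gradient}
Let Assumptions 1--3 hold and let $0<\nu\le\nu_0$. There is $c>0$, independent of $\Lambda$, such that if $\omega$ is small enough in terms of $\Lambda$, then
\begin{equation}\label{eq:cerami}
\|\nabla\risk(\theta)\|\ge\frac{c}{1+\|\theta-\theta^0\|}
\end{equation}
for all $\theta\in\mathcal B_\Lambda$ with $0<\risk(\theta)\le\ell_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular}(c), the residuals $r_2,r_3,r_4$ are at most $2\ell_0+2\eps$ on $\Omega$. Hence $\|\Phi^\circ-\Phi_\theta\|\le B$ on $\Omega$, with $B$ independent of $\Lambda$. Take $G$ and $c_0$ from Lemma~\ref{lem:direction} for this $B$.

By the triangle inequality,
\[
\mathcal W(w)\le\mathcal W(w^0)+n^{-1/2}\|w-w^0\|\le(1+\Lambda)\omega .
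\]
Lemma~\ref{lem:wide}(a) and Assumption 3 therefore give $\tilde\Phi\in H^s$ with
\[
\|\tilde\Phi\|_{H^s}\le C(1+\|\theta-\theta^0\|),\quad\|\tilde\Phi-\Phi_\theta\|_{C^2}\le C_\Lambda\omega .
\]
For small $\omega$ we have $\|\Phi^\circ-\tilde\Phi\|_{L^\infty}\le B+1$. By \eqref{eq:moser}, the function $Z=G(\Phi^\circ-\tilde\Phi)$ has $\|Z\|_{H^s}\le C(1+\|\theta-\theta^0\|)$. Composition with $G$ is Lipschitz on bounded subsets of $C^2$. Applying Lemma~\ref{lem:wide}(b) to $Z$ thus gives a vector $b$ with
\begin{gather*}
\|b\|\le C_1(1+\|\theta-\theta^0\|),\\
\|\phi_{b,w}-G(\Phi^\circ-\Phi_\theta)\|_{C^2}\le C_\Lambda\omega ,
\end{gather*}
where $C_1$ does not depend on $\Lambda$.

The derivative of $\Phi_\theta$ in the parameter direction $(0,b,0)$ is $\phi_{b,w}$. By Lemmas~\ref{lem:direction} and~\ref{lem:regular}(a), whenever $\rho_{il}>0$ the derivative of $r_l(x_i)$ in this direction is at most $-c_0+C_\Lambda\omega$. This is at most $-c_0/2$ for small $\omega$. By \eqref{eq:grad} and \eqref{eq:weights},
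\[
\nabla\risk\cdot(0,b,0)\le-c_0/4 .
\]
So \eqref{eq:cerami} holds with $c=c_0/(4C_1)$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions 1--3 hold and let $\eps>0$. There is $\nu_0>0$ such that for every $\nu\in(0,\nu_0]$ and every $R_0>0$ there are $\omega_0,h_0,\bar t>0$ with the following property.

Take any initialization of size $R_0$ and any collocation points with resolution $\omega\le\omega_0$. Let $p\ge\max\{3,\log_2N\}$ and $0<h\le h_0/p$. Then gradient descent \eqref{eq:gd} stops after at most $\bar t/h$ steps, and at the final iterate
\begin{equation}\label{eq:cert}
r_l(x)\le4\eps\quad\text{for all }x\in\Omega,\ l=1,\dots,4 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\nu_0$ from Lemma~\ref{lem:target} with $\eps'=\eps/3$, and take $\ell_0$ and $c$ from Lemmas~\ref{lem:regular} and~\ref{lem:gradient}. Set $\Lambda=e^{2\ell_0/c}$. Choose $\omega_0$ so that both lemmas apply for this $\Lambda$. With $C_\Lambda$ from Lemma~\ref{lem:regular}(b), choose $h_0$ so that $h_0C_\Lambda\le1$ and $h_0C_\Lambda^2\le\eps/2$.

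Let $\lambda_t=\sum_{k<t}\|\theta^{k+1}-\theta^k\|$ be the length of the path so far. We claim that, up to and including the final iterate,
\begin{equation}\label{eq:potential}
\risk(\theta^t)+\frac c2\log(1+\lambda_t)\le\ell_0 .
\end{equation}
This holds for $t=0$. Suppose that it holds for $t$ and that $\risk(\theta^t)>\eps$. Then $\lambda_t\le\Lambda-1$. The next step has length at most $hC_\Lambda\le1$, so it stays in $\mathcal B_\Lambda$. Along it the risk stays above $\eps/2$, because $hC_\Lambda^2\le\eps/2$. Since $hC_\Lambda p\le1$, the standard descent inequality gives
\begin{equation}\label{eq:descent}
\risk(\theta^t)-\risk(\theta^{t+1})\ge\frac h2\|\nabla\risk(\theta^t)\|^2 .
\end{equation}
We have $h\|\nabla\risk(\theta^t)\|=\lambda_{t+1}-\lambda_t$. By \eqref{eq:cerami}, the right side of \eqref{eq:descent} is therefore at least
\[
\frac c2\cdot\frac{\lambda_{t+1}-\lambda_t}{1+\lambda_t}\ge\frac c2\log\frac{1+\lambda_{t+1}}{1+\lambda_t}.
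\]
This proves \eqref{eq:potential} for $t+1$.

By \eqref{eq:cerami} and \eqref{eq:descent}, every step lowers the risk by at least $hc^2/(2\Lambda^2)$. So the number of steps is at most $\bar t/h$ with $\bar t=2\ell_0\Lambda^2/c^2$. The final iterate lies in $\mathcal B_\Lambda$ and has $\risk\le\eps$. Lemma~\ref{lem:regular}(c) gives \eqref{eq:cert}.
\end{proof}

The proof does not linearize the risk at the initialization. The weights of the deep network $\Psi$, and the functions $V_\theta$ and $u_\theta$, are free to move by amounts that do not shrink as $n$ grows.

\subsection{Application to control and others}

It remains to remove the viscosity from \eqref{eq:cert}. We do so by evaluating the trained controller at a nearby state where $V$ has no sharp ridge.

Let $L>0$ be a Lipschitz constant of $F(\cdot,u)$ on $\Omega$ for all $u$ with $\|u\|^2\le\bar u^2+4\eps$. For $\mu>0$ set
\[
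\chi(z)=\frac\eps{2L}\log\Big(1+\frac{\|z\|^2}{\mu^2}\Big).
\]
Given a pair $(V,u)$, define
\begin{equation}\label{eq:feedback}
\hat V(x)=\min_{y\in\Omega}\{V(y)+\chi(x-y)\},\quad\hat u(x)=u(y(x)),
\end{equation}
where $y(x)$ is any minimizer. The logarithmic kernel lets us fix $\mu$ before training, without knowing how steep $V$ will be. In the \emph{sampled loop} with period $\tau$, the input on $[k\tau,(k+1)\tau)$ is $\hat u(x(k\tau))$. Write $\Omega'=\frac12\Omega$.

\begin{theorem}[Closed loop]\label{thm:loop}
Under Assumption 1, for every $\eps>0$ there are $\mu,\nu_1,\tau_0>0$ such that the following hold for every $\nu\in(0,\nu_1]$ and every $C^2$ pair $(V,u)$ satisfying \eqref{eq:cert}.

(a) On $\Omega'$ we have $\alpha-5\eps\le\hat V\le\beta+4\eps$ and $\|\hat u\|^2\le\bar u^2+4\eps$. The solution from $x\in\Omega'$ with constant input $\hat u(x)$ satisfies
\[
\hat V(x(t))\le\hat V(x)-t(\gamma(x)-8\eps),\qquad0\le t\le\tau_0 .
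\]

(b) Suppose that $\alpha,\beta,\gamma$ are positive definite. Let $K\subset\Omega'$ be compact with $\max_K\beta<\min_{\partial\Omega'}\alpha$, and let $\delta>0$. If $\eps$ is small enough and $\tau\le\tau_0$, then every trajectory of the sampled loop from $K$ stays in $\Omega'$. It satisfies $\|x(t)\|<\delta$ for all $t\ge\max_K\beta/\eps$.
\end{theorem}

\begin{proof}
(a) Let $x\in\Omega'$ and $y=y(x)$. Then
\[
\chi(x-y)\le V(x)-V(y)\le M:=\max_\Omega|\beta|+\max_\Omega|\alpha|+8\eps ,
\]
so $\|x-y\|\le\mu e^{LM/\eps}$. Choose $\mu$ so that this distance is less than $1/2$, and so that $\alpha$ and $\gamma$ vary by at most $\eps$ over it. The stated bounds follow from $V(y)\le\hat V(x)\le V(x)$ and \eqref{eq:cert}.

The point $y$ is an interior minimizer. Hence
\[
\zeta:=DV(y)=D\chi(x-y),\qquad D^2V(y)\succeq-D^2\chi(x-y).
\]
Both $D\chi$ and $D^2\chi$ are bounded. It follows that
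\[
\Delta_gV(y)=\sum_j\big(g_j^\top D^2V\,g_j+\zeta\cdot(Dg_j)g_j\big)(y)\ge-C_2,
\]
where $C_2>0$ does not depend on $V$ or $\nu$. Put $\nu_1=\eps/C_2$. Then $r_1(y)\le4\eps$ gives $\zeta\cdot F(y,u(y))\le5\eps-\gamma(y)$. The kernel satisfies $\|D\chi(z)\|\,\|z\|\le\eps/L$, so
\[
\zeta\cdot F(x,\hat u(x))\le7\eps-\gamma(x).
\]
Using $y$ as a competitor in \eqref{eq:feedback} at the point $x(t)$, we get for small $t$
\begin{align*}
\hat V(x(t))-\hat V(x)&\le\chi(x(t)-y)-\chi(x-y)\\
&\le t\,\zeta\cdot F(x,\hat u(x))+C_3t^2 .
\end{align*}
Here $C_3$ and the range of $t$ do not depend on $x$, $\nu$ or the pair. Choose $\tau_0\le\min\{1,\eps/C_3\}$ within this range.

(b) Let
\[
c_\eps=12\eps+\max\{\beta(x):x\in\Omega',\ \gamma(x)\le9\eps\}.
\]
Then $c_\eps\to0$ as $\eps\to0$. Consider a period that starts at $x\in\Omega'$. If $\gamma(x)\le9\eps$, then (a) gives $\hat V\le c_\eps$ throughout the period. Otherwise $\hat V$ has dropped by at least $\eps t$ after time $t$. As long as the trajectory stays in $\Omega'$, induction over the periods gives
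\[
\alpha(x(t))\le5\eps+\max\Big\{\max_K\beta+4\eps-\eps t,\ c_\eps\Big\}.
\]
For small $\eps$ the right side is less than $\min_{\partial\Omega'}\alpha$, so the trajectory never reaches $\partial\Omega'$. For $t\ge\max_K\beta/\eps$ the right side equals $5\eps+c_\eps$. This forces $\|x(t)\|<\delta$ when $\eps$ is small.
\end{proof}

\begin{corollary}
Let \eqref{eq:plant} be globally asymptotically controllable, and let Assumptions 1 and 3 hold. Let $K\subset\R^d$ be compact and $\delta>0$. After a rescaling of the state, there are a specification, a tolerance and a viscosity with the following property. From every initialization of any given size, gradient descent with fine enough resolution and small enough step stops after finitely many steps. For short sampling periods, the feedback \eqref{eq:feedback} then steers every state in $K$ into the ball of radius $\delta$ and keeps it there.
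\end{corollary}

\begin{proof}
Take $V^*$ and $\gamma$ as described after Definition~\ref{def:clf}. Take any continuous, proper, positive definite $\alpha\le V^*\le\beta$. Rescale so that $\Omega'$ contains $K$ and $\max_K\beta<\min_{\partial\Omega'}\alpha$. Choose $\bar u$ so that \eqref{eq:clf} holds on $2\Omega$. Apply Theorems~\ref{thm:main} and~\ref{thm:loop} with small $\eps$ and $\nu=\min\{\nu_0,\nu_1\}$.
\end{proof}

The corollary includes plants such as the nonholonomic integrator, which has no continuous stabilizing feedback \cite{brockett}. The trained networks are continuous, and the necessary discontinuity appears in the choice of $y(x)$.

Theorems~\ref{thm:main} and~\ref{thm:loop}(a) allow arbitrary continuous $\alpha,\beta,\gamma$. Making $\alpha$ large on an obstacle therefore gives reach-avoid certificates.

Theorem~\ref{thm:main} also applies to It\^o plants with a continuous diffusion matrix $\Sigma$ satisfying $\Sigma\Sigma^\top\succeq2\nu gg^\top$ for some $\nu>0$. Replace $\nu\Delta_gV$ by the true second-order term $\frac12\operatorname{tr}(\Sigma\Sigma^\top D^2V)$, and replace Assumption 2 by the existence of a smooth pair with nonpositive residuals. The second expression for $\dot r_1$ in Lemma~\ref{lem:direction} becomes an upper bound, and the rest of the proof is unchanged.

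\section{COUNTEREXAMPLES}\label{sec:examples}

\subsection{Example setting}

We test the risk \eqref{eq:old} on the controllable plant
\begin{equation}\label{eq:lin}
x_1'=11x_1+x_2,\qquad x_2'=u .
\end{equation}
In this example the domain is the unit disc and $\gamma(x)=\|x\|^2$. We use a linear controller, as in the control experiment of \cite{gzy}, and the squared form of Lyapunov-Net with a linear inner network:
\[
V(x)=(w\cdot x)^2+\|x\|^2,\qquad u(x)=-k\cdot x .
\]
The parameter is $\theta=(w,k)\in\R^4$. The closed-loop matrix is
\[
A=\begin{pmatrix}11&1\\-k_1&-k_2\end{pmatrix}.
\]
With $P=I+ww^\top$ and $M=PA+A^\top P+I$, the risk is
\[
\ell(\theta)=\frac1\pi\int_{\|x\|\le1}(x^\top Mx)_+^2\,dx .
\]
It is nonnegative and has a locally Lipschitz gradient. So the flow $\dot\theta=-\nabla\ell(\theta)$ exists for all $t\ge0$.

\subsection{Failure of the Lyapunov-Net risk}

\begin{theorem}\label{thm:fail}
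In this setting $\ell$ attains the value zero, and all its stationary points have zero risk. Nevertheless, there is a nonempty open set of initial parameters from which the gradient flow satisfies $\ell(\theta(t))=O(t^{-3/7})$, while $A$ has a real eigenvalue greater than $10$ for every $t\ge0$.
\end{theorem}

\begin{proof}
We have $\nabla_k\ell=-4\,\Xi P(0,1)^\top$, where
\[
\Xi=\frac1\pi\int_{\|x\|\le1}(x^\top Mx)_+\,xx^\top dx .
\]
If $\ell>0$, then $\Xi$ is positive definite and so $\nabla_k\ell\ne0$.

\emph{Coordinates at high gain.} For $|\varphi|<\pi/2$ consider the orthonormal basis
\[
b_1=(\cos\varphi,-\sin\varphi),\qquad b_2=(\sin\varphi,\cos\varphi).
\]
Write $A_{ij}=b_i^\top Ab_j$ and $M_{ij}=b_i^\top Mb_j$. Define coordinates $R>0$, $\varphi$, $\psi\in(0,\pi/2)$ and $Y\in\R$ by
\[
w=R\cos\psi\;b_2,\quad k\cdot b_2=R\sin\psi,\quad A_{21}=\eta Y,
\]
where $\eta=R^{-1/2}$. These form a chart on an open set of parameters, because
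\begin{equation}\label{eq:A21}
A_{21}=\sin\varphi\,(11\cos\varphi-\sin\varphi)-(k\cdot b_1)\cos\varphi .
\end{equation}
The other entries are
\begin{align*}
A_{11}&=11-(1+\eta Y)\tan\varphi,\\
A_{12}&=\cos\varphi\,(11\sin\varphi+\cos\varphi)+R\sin\psi\sin\varphi,\\
A_{22}&=\sin\varphi\,(11\sin\varphi+\cos\varphi)-R\sin\psi\cos\varphi .
\end{align*}
With $P_{22}=1+R^2\cos^2\psi$ we have
\[
M_{11}=2A_{11}+1,\qquad M_{12}=A_{12}+P_{22}A_{21},
\]
and $M_{22}=2P_{22}A_{22}+1$. Put $z=(\varphi,\psi,Y)$. Then $M_{11}$, $\eta^3M_{12}$ and $\eta^6M_{22}$ are smooth functions of $(\eta,z)$ up to $\eta=0$. Their values there are, respectively,
\[
23-2\tan\varphi,\quad Y\cos^2\psi,\quad-2\cos^2\psi\sin\psi\cos\varphi .
\]
Thus $M_{22}<0$ for small $\eta$, and $q=M_{11}+M_{12}^2/|M_{22}|$ is smooth up to $\eta=0$, with value
\[
q_0=23-2\tan\varphi+\frac{Y^2\cos^2\psi}{2\sin\psi\cos\varphi}.
\]
For $\tan\varphi=12$, $Y=0$ and small $\eta$ we get $q<0$. Then $M$ is negative definite and $\ell=0$.

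\emph{The normalized risk.} Now let $q_0>0$ and let $\eta$ be small. Parametrize directions by $b_1+\zeta b_2$ and integrate radially:
\[
\ell=\frac1{3\pi}\int_\R\frac{(M_{11}+2M_{12}\zeta+M_{22}\zeta^2)_+^2}{(1+\zeta^2)^3}\,d\zeta .
\]
The substitution $\zeta=M_{12}/|M_{22}|+v\sqrt{q/|M_{22}|}$ gives
\[
\ell=\frac{q^{5/2}}{3\pi|M_{22}|^{1/2}}\int_{-1}^1\frac{(1-v^2)^2}{(1+\zeta^2)^3}\,dv .
\]
Here $\zeta$ is $\eta^3$ times a smooth function. Hence $J=R^{3/2}\ell$ is smooth and positive up to $\eta=0$, and
\[
J(0,z)=\text{const}\cdot q_0^{5/2}\,(\cos^2\psi\sin\psi\cos\varphi)^{-1/2}.
\]
This function has a strict local minimum at the point $z_*$ given by $Y=0$, $\sin^2\psi=1/3$ and $\tan\varphi=2/3$. Indeed, it increases strictly with $Y^2$, and $\cos^2\psi\sin\psi$ is largest at $\sin^2\psi=1/3$. At $Y=0$ its logarithmic derivative in $\xi=\tan\varphi$ is
\[
-\frac5{23-2\xi}+\frac\xi{2(1+\xi^2)}=\frac{(3\xi-2)(5-4\xi)}{2(1+\xi^2)(23-2\xi)},
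\]
which changes from negative to positive at $\xi=2/3$.

\emph{The trap.} Choose a small closed ball $Q$ about $z_*$ on which $\tan\varphi<0.9$ and on which $z_*$ is the only minimizer of $J(0,\cdot)$. By continuity there are $\eta_1,\varrho>0$ and an open neighborhood $Q_0\subset Q$ of $z_*$ such that
\begin{equation}\label{eq:barrier}
\log J(\eta,z)\ge\log J(\eta',z')+\varrho
\end{equation}
for all $z\in\partial Q$, $z'\in Q_0$ and $\eta,\eta'\le\eta_1$. Let $\mathcal R$ be the set of parameters with $0<\eta\le\eta_1$ and $z\in Q$. We decrease $\eta_1$ as needed. On $\mathcal R$ the function $J$ lies between positive constants, so $\eta$ is comparable to $\ell^{1/3}$.

By \eqref{eq:A21}, $k\cdot b_1$ is bounded on $\mathcal R$, and its $R$-derivative at fixed $z$ is $O(R^{-3/2})$. Therefore $\|\partial\theta/\partial R\|=1+O(\eta)$. Also $R^2=\|w\|^2+(k\cdot b_2)^2$, and $\nabla_w(k\cdot b_2)=(k\cdot b_1)b_1/\|w\|$ is $O(1/R)$. Therefore $\|\nabla R\|=1+O(\eta)$. Smoothness of $J$ gives $R\,\partial_R\log\ell=-3/2+O(\eta)$. Along the flow in $\mathcal R$ we conclude that
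\begin{equation}\label{eq:two}
\|\nabla\ell\|\ge(1-C\eta)\frac{3\ell}{2R},\qquad\dot R\le(1+C\eta)\|\nabla\ell\| .
\end{equation}
Since $\dot\ell=-\|\nabla\ell\|^2$, it follows that
\[
\frac d{dt}\log J=\frac{\dot\ell}\ell+\frac{3\dot R}{2R}\le C\eta\,\frac{\|\nabla\ell\|^2}\ell\le-C\frac d{dt}\ell^{1/3}.
\]

Start with $z\in Q_0$ and $\eta$ very small. While the flow is in $\mathcal R$, both $\eta$ and the total increase of $\log J$ are at most $C\ell(\theta(0))^{1/3}$. This is less than $\min\{\eta_1,\varrho\}$. By \eqref{eq:barrier}, the flow never leaves $\mathcal R$.

On $\mathcal R$, \eqref{eq:two} gives $\dot\ell\le-\ell^2/R^2\le-c\,\ell^{10/3}$ for some $c>0$. Hence $\ell=O(t^{-3/7})$. Finally, $R^{-1}\det(\lambda I-A)$ tends to
\[
\sin\psi\cos\varphi\,(\lambda-11+\tan\varphi)
\]
as $\eta\to0$, uniformly on $Q$ for fixed $\lambda$. So $\det(10I-A)<0$ on $\mathcal R$ if $\eta_1$ is small. Thus $A$ has a real eigenvalue greater than $10$.
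\end{proof}

The trained gain grows without bound and squeezes the violations into a thin sector around the line $w\cdot x=0$. The same gain pushes the state toward that line, along which it diverges. This does not conflict with the certification argument of \cite{gzy}, which concerns a fixed vector field, bounded weights and exactly zero risk.

\subsection{Comparison with the inviscid risk}

A wide network, penalized bounds and a large exponent do not by themselves give Theorem~\ref{thm:main}.

\begin{proposition}
Let $x'=u$ on $\Omega=[-1,1]$, with $\Psi=0$, $\bar u=1$, $\alpha=|x|/2$, $\beta=2|x|$ and $\gamma=\min\{|x|,1/2\}$. Then Assumptions 1--3 hold. For $\nu=0$ and $\eps<1/4$, the conclusion of Theorem~\ref{thm:main} is false.
\end{proposition}

\begin{proof}
Assumption 2 holds with $V^*=|x|$. Choose a smooth $V$ with $|V-V^*|<1/2$ on $\Omega$ and $DV(0.6)>0>DV(0.9)$. By Lemma~\ref{lem:wide}(b) there are initializations of a fixed size $R_0$ with $u_{\theta^0}=0$ and with $V_{\theta^0}\to V$ in $C^2$ as $\omega\to0$. For small $\omega$ they satisfy $\risk(\theta^0)\le4^{1/p}(1/2-\eps)$.

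By Lemma~\ref{lem:regular}(a) there is $\Lambda>0$, independent of $n$, such that $DV_\theta$ vanishes somewhere in $(0.6,0.9)$ for every $\theta\in\mathcal B_{2\Lambda}$. At that point $r_1=1/2$. So on $\mathcal B_{2\Lambda}$ we have
\[
\risk\ge N^{-1/p}(1/2-\eps-o(1))\quad\text{as }\omega\to0 .
\]

Let $\bar t$ be given. Take $\omega$ small and then $p$ large. On $\mathcal B_{2\Lambda}$ the risk then exceeds both $\eps$ and $\risk(\theta^0)-\Lambda^2/(4\bar t)$. For small $h$, steps from $\mathcal B_\Lambda$ stay in $\mathcal B_{2\Lambda}$ and satisfy \eqref{eq:descent}. By the Cauchy--Schwarz inequality, the first $\bar t/h$ such steps have total length at most $\Lambda/\sqrt2$. Hence the iterates neither leave $\mathcal B_\Lambda$ nor stop within $\bar t/h$ steps.
\end{proof}

\section{CONCLUSIONS}\label{sec:end}

Joint training on the mean-square Lyapunov risk can drive the risk to zero while a linear loop remains unstable. With a second-order term along the input directions, penalized bounds, a large exponent and one wide skip layer, gradient descent converges globally. It then practically stabilizes every asymptotically controllable control-affine plant on any compact set. Three questions remain open: whether the skip layer can be dropped, whether the bounds can be built into the architecture as in Lyapunov-Net, and for which plants the training cost is polynomial in the dimension.

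\end{document}
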